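# FedNest Revisited: One Descent Lemma for Both Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated bilevel optimization couples two stochastic problems, each spread over heterogeneous clients. Tarzanagh, Li, Thrampoulidis and Oymak (2022) showed that their method FedNest converges at the rate $\mathcal O(1/\sqrt K)$ of ordinary SGD, up to a truncation bias. We give a short, self-contained proof of this theorem with explicit constants. Both levels of FedNest run the same federated routine, so we prove one descent lemma for that routine and apply it twice. This works because we measure the inner error by its objective gap, which is smooth in both variables. The proof allows arbitrary client heterogeneity, unequal numbers of local steps, and any number of inner rounds.

## 1 Introduction

In federated learning, clients take several local steps on their own data before a server averages their models. Tasks such as hyperparameter tuning add a second level: the objective $F(x)$ is evaluated at the solution $y^*(x)$ of another federated problem. FedNest (Tarzanagh et al., 2022; henceforth TLTO) alternates between the two levels with stepsizes of the same order. The main theorem of TLTO says that neither the nesting nor the local steps slow the rate of SGD.

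The original proof follows Chen et al. (2021) in tracking $\|y-y^*(x)\|^2$. This function need not have a Lipschitz gradient in $x$. Its change under a noisy outer step is therefore estimated by expanding $y^*$. That requires a Lipschitz bound on $\nabla y^*$, a uniform second-moment bound on the outer directions, and a cancellation against the descent of $F$. Client drift is then handled separately at each level.

**Contributions:** We replace these estimates by a single lemma.

- **One lemma for both levels.** A federated round acts on any smooth function like one biased SGD step (Lemma 2.3). Client drift is bounded by one triangle inequality.
- **No tracking lemma.** We apply Lemma 2.3 to the whole Lyapunov function $F+\lambda G$, where $G$ is the inner objective gap. The derivative of $y^*$ drops out of $\nabla_xG$, so $y^*$ is never expanded. Gap potentials are borrowed from minimax optimization (Yang et al., 2020, 2022).
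- **No loss in the condition number.** The plain gap costs one factor of the condition number in constants that the theorem of TLTO leaves unspecified. An optional modification recovers it (Proposition 3.1).

Appendix A contains the entire proof of the main theorem.

| Ingredient | TLTO | This paper |
|---|---|---|
| Inner rounds | Theorem 4 of Mitra et al. (2021) | Lemma 2.3 |
| Outer descent | their Lemma C.2 | Lemma 2.3 |
| Outer client drift | their Lemma C.4 | Lemma 2.3 |
| Motion of $y^*$ | their Lemma C.3 | no separate estimate |
| Lipschitz bound on $\nabla y^*$ | used | not used |
| Uniform second moment of outer directions | used | variance suffices |

*Table 1: Ingredients of the two proofs.*

## 2 Federated Bilevel Problems & FedNest

We recall the setting of TLTO and then state the three lemmas that we need.

**Notation.** Norms are Euclidean for vectors and spectral for matrices. A function is $L$-smooth if its gradient is $L$-Lipschitz. The variance of a random vector or matrix $Z$ is $\mathbb E\|Z-\mathbb EZ\|^2$.

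### 2.1 Preliminaries

Client $i\in\{1,\dots,m\}$ holds functions $f_i,g_i$ on $\mathbb R^{d_1}\times\mathbb R^{d_2}$. With $f=\frac1m\sum_if_i$ and $g=\frac1m\sum_ig_i$, the problem is
$$
\min_x\ F(x):=f(x,y^*(x)),\qquad y^*(x):=\arg\min_y g(x,y).
$$
The assumptions are those of TLTO. We abbreviate their $\ell_{g,1},\mu_g,\kappa_g$ to $\ell,\mu,\kappa$, so that $\kappa=\ell/\mu\ge1$.

**Assumption 1.** For every $i$, the maps $f_i,\nabla f_i,\nabla g_i,\nabla^2g_i$ are Lipschitz with positive constants $\ell_{f,0},\ell_{f,1},\ell,\ell_{g,2}$, and $g_i(x,\cdot)$ is $\mu$-strongly convex for every $x$.

**Assumption 2.** For every $i$, the samples $\nabla f_i(\cdot;\xi)$, $\nabla g_i(\cdot;\zeta)$, $\nabla^2g_i(\cdot;\zeta)$ are unbiased, with variances at most $\sigma_f^2,\sigma_{g,1}^2,\sigma_{g,2}^2$.

All random draws below are fresh and independent.

### 2.2 The Algorithm

A **round** takes a point $u$, a stepsize $\gamma$, sampled vector fields $A_1,\dots,A_m$, and a random server direction $h$. Client $i$ starts at $u_{i,0}=u$ and takes $\tau_i\ge1$ steps, after which the server averages:
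$$
u_{i,\nu+1}=u_{i,\nu}-\frac{\gamma}{\tau_i}\Big(h+A_i(u_{i,\nu};\xi_{i,\nu})-A_i(u;\xi_{i,\nu})\Big),\qquad u^+=\frac1m\sum_{i=1}^m u_{i,\tau_i}.\tag{1}
$$
Epoch $k$ of FedNest has two parts.

1. **FedInn** takes $y^k$ to $y^{k+1}$ by $T$ rounds with stepsize $\beta$ and fields $A_i=\nabla_yg_i(x^k,\cdot)$. A round starting at $y$ uses the direction $\frac1m\sum_i\nabla_yg_i(x^k,y;\zeta_i)$.
2. **FedOut** takes $x^k$ to $x^{k+1}$ by one round with stepsize $\alpha$ and fields $A_i=\nabla_xf_i(\cdot,y^{k+1})$. It uses the direction $h(x^k,y^{k+1})$ defined next.

Fix $N\ge1$. Draw $N'$ uniformly from $\{0,\dots,N-1\}$, and draw nonempty client sets $\mathcal S_0,\mathcal S_1,\dots$ uniformly at random. The subroutine **FedIHGP** computes
$$
p_0=\frac{N}{\ell|\mathcal S_0|}\sum_{i\in\mathcal S_0}\nabla_yf_i(x,y;\xi_i'),\qquad
p_n=\frac1{|\mathcal S_n|}\sum_{i\in\mathcal S_n}\Big(I-\frac1\ell\nabla_y^2g_i(x,y;\zeta_{i,n})\Big)p_{n-1},
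$$
and the outer direction is
$$
h(x,y)=\frac1m\sum_{i=1}^m\nabla_xf_i(x,y;\xi_i)-\frac1m\sum_{i=1}^m\nabla^2_{xy}g_i(x,y;\zeta_i)\,p_{N'}.\tag{2}
$$

### 2.3 Hypergradient Estimation

The direction (2) estimates $\bar\nabla f:=\nabla_xf-\nabla_{xy}^2g\,[\nabla_y^2g]^{-1}\nabla_yf$. Lemma 2.1 and the bias bound in Lemma 2.2 go back to Ghadimi and Wang (2018). We prove both for completeness.

**Lemma 2.1.** *Under Assumption 1, $y^*$ is continuously differentiable and $\kappa$-Lipschitz, and $\nabla F(x)=\bar\nabla f(x,y^*(x))$. The map $\bar\nabla f$ is Lipschitz with constant*
$$
M:=(1+\kappa)\big(\ell_{f,1}+\ell_{f,0}\ell_{g,2}/\mu\big).
$$

**Lemma 2.2.** *Under Assumptions 1 and 2,*
$$
\|\mathbb Eh(x,y)-\bar\nabla f(x,y)\|\le b:=\kappa\ell_{f,0}(1-1/\kappa)^N.
$$
*With $\theta:=(1-1/\kappa)^2+\sigma_{g,2}^2/\ell^2$, the variance of $h(x,y)$ is at most*
$$
\sigma_h^2:=2\sigma_f^2+2\big(1+\sigma_{g,2}^2/\ell^2\big)\big(\ell_{f,0}^2+\sigma_f^2\big)\,N\sum_{n=0}^{N-1}\theta^n.
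$$
*If every sample satisfies $\mu I\preceq\nabla_y^2g_i(\cdot;\zeta)\preceq\ell I$, one may take $\theta=(1-1/\kappa)^2$.*

### 2.4 Key Lemma: Descent in One Round

The function $\Phi$ below need not be related to the fields $A_i$. This freedom lets one statement serve both levels.

**Lemma 2.3.** *Let $\Phi$ be $L$-smooth and let each $A_i$ be $L$-Lipschitz. Suppose that the samples of $A_i$ are unbiased, and that they and $h$ have variance at most $\sigma^2$. If $0<\gamma\le1/(8L)$, then the round (1) satisfies*
$$
\mathbb E\Phi(u^+)\le\Phi(u)-\frac\gamma4\|\nabla\Phi(u)\|^2+\frac\gamma2\|\nabla\Phi(u)-\mathbb Eh\|^2+18L\gamma^2\sigma^2.
$$

## 3 Convergence Analysis for FedNest

Define the inner gap and the Lyapunov function by
$$
G(x,y):=g(x,y)-g(x,y^*(x)),\qquad W(x,y):=F(x)+\frac M\ell\,G(x,y).
$$

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, and let $K,T,N,\tau_1,\dots,\tau_m\ge1$. Choose positive constants*
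$$
\bar\beta\ge\frac{34\kappa M}{\mu},\qquad\bar\alpha_1\le\frac1{40\kappa M},\qquad\bar\alpha_2\le\frac{T}{9\ell\bar\beta},
$$
*and any $\bar\alpha_3,\bar\alpha>0$. Run FedNest with $\alpha=\min\{\bar\alpha_1,\bar\alpha_2,\bar\alpha_3,\bar\alpha/\sqrt K\}$ and $\beta=\bar\beta\alpha/T$. Then*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|^2\le\frac{8\Delta/\bar\alpha+16\bar\alpha\Gamma}{\sqrt K}+\frac{8\Delta}{\min\{\bar\alpha_1,\bar\alpha_2,\bar\alpha_3\}K}+16b^2,\tag{3}
$$
*where $\Delta:=W(x^0,y^0)-\inf F$ and $\Gamma:=90\kappa M\sigma_h^2+36M\bar\beta^2\sigma_{g,1}^2/T$.*

The proof in TLTO ends with an explicit inequality of the same form. Absorbing the initial gap and the $K$-independent factors of the first term, they write it as
$$
\mathcal O\Big(\frac{\bar\alpha\max(\sigma_{g,1}^2,\sigma_{g,2}^2,\sigma_f^2)}{\sqrt K}+\frac1{\min(\bar\alpha_1,\bar\alpha_2,\bar\alpha_3)K}+b^2\Big).
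$$
With that convention, (3) is their Theorem 3.1. We do not need the cap $\bar\alpha_3$ and keep it only to match their statement.

**Remark 3.1 (Reading the constants).**

1. TLTO treat the total decrease of their Lyapunov function as a constant. We bound the decrease of $W$ by $\Delta$, which is finite when $F$ is bounded below. Our proof also gives (3) with the expected decrease itself in place of $\Delta$.
2. TLTO print $\ell_{f,1}$ in the definition of $b$. The quantity that enters is the bound $\ell_{f,0}$ on $\|\nabla_yf\|$. The two versions of $b$ differ by a constant factor.
3. Our $\sigma_h^2$ depends on $N$, whereas the variance bound quoted by TLTO does not. Some dependence is necessary: Appendix C shows that the theorem cannot hold with all constants independent of $N$.

The following refinement is needed only for tracking powers of $\kappa$.

**Proposition 3.1.** *Theorem 3.1 remains true with $\Delta$ and $\Gamma$ replaced by*
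$$
\Delta':=F(x^0)-\inf F+\frac{M}{2\kappa}\|y^0-y^*(x^0)\|^2,\qquad
\Gamma':=90\kappa M\sigma_h^2+\frac{20M\bar\beta^2\sigma_{g,1}^2}{\kappa T}.
$$

Up to absolute factors, $\Delta'$ and the coefficients of the two variances are no larger than their counterparts in the proof of TLTO. In the corollaries we take $\bar\beta,\bar\alpha_1,\bar\alpha_2$ equal to their bounds, and $\bar\alpha_3=\bar\alpha_1$. As in TLTO, the Lipschitz constants, the sampling variances and the initial Lyapunov gap count as constants.

**Corollary 3.1 (Bilevel).** *Suppose also that $\mu I\preceq\nabla_y^2g_i(\cdot;\zeta)\preceq\ell I$ for every sample. For $K\ge2$, take $N=\lceil\kappa\log K\rceil$, $T=\lceil\kappa^4\rceil$ and $\bar\alpha=(\kappa^5\log K)^{-1/2}$. Then*
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|^2=\mathcal O\Big(\frac{\kappa^3}K+\kappa^{2.5}\sqrt{\frac{\log K}{K}}\Big).
$$

TLTO use the same bound on the sampled Hessians in the proof of their Lemma 2.2, and they state the rate $\mathcal O(\kappa^4/K+\kappa^{2.5}/\sqrt K)$. Our extra factor $\sqrt{\log K}$ comes only from the dependence of $\sigma_h^2$ on $N$.

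### 3.1 Minimax Problems

When $g_i=-f_i$, FedOut omits the second sum in (2). Neither $f_i$ nor its Hessian then needs to be Lipschitz.

**Corollary 3.2 (Minimax).** *Let each $f_i$ be $C^2$, $\ell$-smooth and $\mu$-strongly concave in $y$, with unbiased gradient samples of variance at most $\sigma_f^2$. Put $M=\ell$, $T=\lceil\kappa\rceil$ and $\bar\alpha=1/\kappa$. Then the left side of (3) is $\mathcal O(\kappa/\sqrt K)$.*

### 3.2 Single-Level Problems

Suppose there is no inner variable, each $f_i$ is $L$-smooth, and $\alpha\le1/(8L)$. Then $\mathbb Eh=\nabla f$, and summing Lemma 2.3 with $\Phi=f$ gives
$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(x^k)\|^2\le\frac{4\big(f(x^0)-\mathbb Ef(x^K)\big)}{\alpha K}+72L\alpha\sigma_f^2.
$$
This recovers the single-level guarantee of TLTO (their Theorem 3.2).

## 4 Related Work

**Federated learning.** Viewing a drift-corrected round as a perturbed gradient step is standard in the analyses of SCAFFOLD (Karimireddy et al., 2020) and FedLin (Mitra et al., 2021). Lemma 2.3 states this idea for an arbitrary test function and a biased server direction. Later work on federated bilevel problems changes the algorithm to reduce communication or to gain a speedup in the number of clients (Xiao and Ji, 2023; M. Huang et al., 2023). We keep FedNest as it is.

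**Bilevel optimization.** Chen et al. (2021) obtained the rate $\mathcal O(1/\sqrt K)$ for alternating SGD from the smoothness of $y^*$. Shen and Chen (2022) extended that argument to several coupled sequences. Y. Huang et al. (2024) dispense with smoothness of $y^*$ by comparing the inner iterates with an auxiliary sequence in which $x$ is frozen. Their tracking bound involves a weighted sum of distances to all earlier outer iterates, and their setting has no local steps. Our argument needs only a one-epoch inequality.

**Gap potentials.** The closest antecedent of our proof is the minimax analysis of Yang et al. (2022), which builds on Yang et al. (2020). They use the primal function plus a multiple of the inner gap. They point out that this avoids smoothness of $y^*$, and their complexity has one more factor of $\kappa$ than that of Chen et al. (2021). The gap also appears in federated minimax optimization (Deng and Mahdavi, 2021; Sharma et al., 2022) and in analyses of other bilevel methods (F. Huang, 2023; Xiao et al., 2023; Lee et al., 2026). The potential is therefore not new. Our contribution is to reduce the whole analysis of FedNest, including local steps and bias, to two uses of one lemma. In Appendix B, the use of a Moreau envelope as a potential follows Davis and Drusvyatskiy (2019).

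## 5 Conclusions

The convergence theorem for FedNest follows from one descent lemma, applied once in each variable. The argument also covers minimax and single-level problems. It relies on joint smoothness of $g$, as in Assumption 1. We have not treated the separate hypotheses that TLTO give for compositional problems in their appendix, under which $g$ need not be jointly smooth.

# Appendix

Appendix A proves Theorem 3.1. Appendix B proves the refinements in $\kappa$, and Appendix C gives the example for Remark 3.1. We use the textbook inequalities for a $\mu$-strongly convex function $\phi$ with minimizer $v^*$:
$$
\frac\mu2\|v-v^*\|^2\le\phi(v)-\phi(v^*)\le\frac1{2\mu}\|\nabla\phi(v)\|^2.\tag{4}
$$

## A Proof for Federated Bilevel Optimization

Write $J=\nabla^2_{xy}g$ and $H=\nabla^2_yg$.

### A.1 Proof of Lemma 2.1

The implicit function theorem, applied to $\nabla_yg(x,y^*(x))=0$, shows that $y^*$ is $C^1$ with Jacobian $-H^{-1}J^\top$. This matrix has norm at most $\kappa$, and the chain rule gives the formula for $\nabla F$.

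The factors $J$, $H^{-1}$, $\nabla_yf$ are bounded by $\ell$, $1/\mu$, $\ell_{f,0}$. They are Lipschitz with constants $\ell_{g,2}$, $\ell_{g,2}/\mu^2$, $\ell_{f,1}$. Changing one factor at a time shows that $\bar\nabla f=\nabla_xf-JH^{-1}\nabla_yf$ is $M$-Lipschitz. ∎

### A.2 Proof of Lemma 2.2

By independence, $\mathbb Ep_n=\frac N\ell(I-H/\ell)^n\nabla_yf$. Averaging over $n<N$ and summing the geometric series gives
$$
\mathbb Eh-\bar\nabla f=J(I-H/\ell)^NH^{-1}\nabla_yf,
$$
which has norm at most $b$.

For a fixed vector $v$, splitting each sample into its mean and its noise gives
$$
\mathbb E\big\|\big(I-\tfrac1\ell\nabla^2_yg_i(x,y;\zeta)\big)v\big\|^2\le\theta\|v\|^2,\qquad
\mathbb E\|\nabla^2_{xy}g_i(x,y;\zeta)v\|^2\le(\ell^2+\sigma_{g,2}^2)\|v\|^2.
$$
Under the samplewise Hessian bound, the first inequality holds directly with $\theta=(1-1/\kappa)^2$. By convexity, both inequalities pass to averages over clients. Hence $\mathbb E\|p_n\|^2\le\theta^n(N/\ell)^2(\ell_{f,0}^2+\sigma_f^2)$, and the second term of (2) has second moment at most $\sigma_h^2/2-\sigma_f^2$. The first term has variance at most $\sigma_f^2$. Their difference therefore has variance at most $\sigma_h^2$. ∎

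### A.3 Proof of Lemma 2.3

Write $\bar h=\mathbb Eh$ and $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$. Let
$$
r:=\max_{i,\ 0\le\nu\le\tau_i}\|u_{i,\nu}-u\|_{L^2},
$$
which is finite by induction on $\nu$. Each correction $A_i(u_{i,\nu};\xi_{i,\nu})-A_i(u;\xi_{i,\nu})$ has $L^2$ norm at most $Lr+2\sigma$, and its mean has norm at most $Lr$. The stepsizes of each client add up to $\gamma$, and $\|h\|_{L^2}\le\|\bar h\|+\sigma$. So the triangle inequality gives
$$
r\le\gamma\big(\|\bar h\|+3\sigma+Lr\big),\qquad\|u^+-u\|_{L^2}\le r,\qquad\|\mathbb Eu^+-u+\gamma\bar h\|\le\gamma Lr.
$$
Since $\gamma L\le\frac18$ and $(s+t)^2\le3s^2+\frac32t^2$, the first of these yields
$$
r^2\le\tfrac{64}{49}\gamma^2\big(\|\bar h\|+3\sigma\big)^2\le\gamma^2\big(4\|\bar h\|^2+18\sigma^2\big).\tag{5}
$$
Put $a=\nabla\Phi(u)$. By smoothness, then $2\gamma r\|a\|\le\gamma^2\|a\|^2+r^2$, and then (5),
$$
\begin{aligned}
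\mathbb E\Phi(u^+)-\Phi(u)
&\le-\gamma\langle a,\bar h\rangle+\gamma Lr\|a\|+\tfrac L2r^2\\
&\le-\gamma\langle a,\bar h\rangle+\tfrac\gamma4\|a\|^2+Lr^2\\
&\le-\gamma\langle a,\bar h\rangle+\tfrac\gamma4\|a\|^2+\tfrac\gamma2\|\bar h\|^2+18L\gamma^2\sigma^2\\
&=-\tfrac\gamma4\|a\|^2+\tfrac\gamma2\|a-\bar h\|^2+18L\gamma^2\sigma^2.
\end{aligned}
$$
∎

### A.4 Proof of Theorem 3.1

We apply Lemma 2.3 to each round, conditionally on the past. By (5) the iterates are square integrable, so all expectations below are finite. Put $c=\beta\mu/2\in(0,1)$.

**Step 1: the inner rounds.** Take $\Phi=G(x,\cdot)$ and $L=\ell$. The server direction is unbiased for $\nabla\Phi$, and $\beta\le1/(9\ell)$. Lemma 2.3 and (4) give
$$
\mathbb EG(x,y^+)\le(1-c)\,G(x,y)+s,\qquad s:=18\ell\beta^2\sigma_{g,1}^2.\tag{6}
$$
After $T$ rounds the bound is $(1-c)^TG(x,y)+s\min\{T,1/c\}$. Multiplying by $1+cT$ and using $(1+cT)(1-c)^T\le1$, we get
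$$
(1+cT)\,\mathbb EG(x^k,y^{k+1})\le\mathbb EG(x^k,y^k)+2Ts.\tag{7}
$$

**Step 2: the outer round.** Take $\Phi=W(\cdot,y)$. Since $\nabla_yg(x,y^*(x))=0$,
$$
\nabla\Phi(x)=\bar\nabla f(x,y^*(x))+\tfrac M\ell\nabla_xg(x,y)-\tfrac M\ell\nabla_xg(x,y^*(x)).\tag{8}
$$
Each of the three terms is an $M$-Lipschitz map composed with a $\sqrt2\kappa$-Lipschitz function of $x$. So Lemma 2.3 applies with $L=5\kappa M\ge\ell_{f,1}$ and $\sigma=\sigma_h\ge\sigma_f$.

Let $e=\|y-y^*(x)\|$. By (8) and Lemmas 2.1 and 2.2,
$$
\|\nabla\Phi(x)-\nabla F(x)\|\le Me,\qquad\|\mathbb Eh(x,y)-\nabla F(x)\|\le Me+b.
$$
Hence $\|\nabla\Phi\|^2\ge\frac12\|\nabla F\|^2-M^2e^2$ and $\|\nabla\Phi-\mathbb Eh\|^2\le8M^2e^2+2b^2$. Lemma 2.3 now reads
$$
\mathbb EW(x^+,y)\le W(x,y)+\tfrac{17}4\alpha M^2e^2-\tfrac\alpha8\|\nabla F(x)\|^2+\alpha b^2+90\kappa M\alpha^2\sigma_h^2.\tag{9}
$$

**Step 3: summation.** We have $e^2\le4G(x,y)/\mu$ by (4), and $cT=\mu\bar\beta\alpha/2\ge17\kappa M\alpha$. Therefore
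$$
W(x,y)+\tfrac{17}4\alpha M^2e^2\le F(x)+\tfrac M\ell(1+cT)\,G(x,y).
$$
Insert this in (9) at $(x,y)=(x^k,y^{k+1})$ and apply (7). Since $\frac M\ell\cdot2Ts=36M\bar\beta^2\alpha^2\sigma_{g,1}^2/T$, we obtain
$$
\mathbb EW(x^{k+1},y^{k+1})\le\mathbb EW(x^k,y^k)-\tfrac\alpha8\,\mathbb E\|\nabla F(x^k)\|^2+\alpha b^2+\alpha^2\Gamma.
$$
Sum over $k=0,\dots,K$, where the last epoch serves only the analysis. Using $W\ge\inf F$ and $K+1\le2K$,
$$
\frac1K\sum_{k=1}^K\mathbb E\|\nabla F(x^k)\|^2\le\frac{8\Delta}{\alpha K}+16\alpha\Gamma+16b^2.
$$
Finally, $\alpha\le\bar\alpha/\sqrt K$ and $1/\alpha\le1/\min\{\bar\alpha_1,\bar\alpha_2,\bar\alpha_3\}+\sqrt K/\bar\alpha$. This gives (3). ∎

## B Proofs for the Dependence on the Condition Number

### B.1 Proof of Proposition 3.1

We repeat Section A.4 with $G$ replaced by its Moreau envelope
$$
\widetilde G(x,y):=\min_v\Big\{G(x,v)+\frac\mu2\|v-y\|^2\Big\}.
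$$
Let $w=w(x,y)$ be the minimizer, and let $e=\|y-y^*(x)\|$ as before.

**Steps 2 and 3 are unchanged.** By (4) and the choice $v=y^*(x)$,
$$
\tfrac\mu4e^2\le\tfrac\mu2\|w-y^*(x)\|^2+\tfrac\mu2\|w-y\|^2\le\widetilde G(x,y)\le\tfrac\mu2e^2.\tag{10}
$$
Thus $e^2\le4\widetilde G/\mu$ and $\|w-y^*(x)\|\le e$. As in Section A.1, $w$ is $C^1$ and $\kappa$-Lipschitz in $x$. Formula (8) therefore holds with $\nabla_xg(x,w)$ in place of $\nabla_xg(x,y)$, and the bounds drawn from it remain valid.

**Step 1 improves.** We show that (6) holds for $\widetilde G$ with $s=10\mu\beta^2\sigma_{g,1}^2$. Fix $x$ and drop it from the notation. The function $g+\frac\mu2\|\cdot-y\|^2$ is $2\ell$-smooth, is minimized at $w$, and has gradient $\nabla g(y)$ at $y$. Hence
$$
\delta:=g(y)-g(w)-\tfrac\mu2\|y-w\|^2\ge\|\nabla g(y)\|^2/(4\ell).
$$
Convexity and smoothness give the familiar inequality (cf. Karimireddy et al., 2020)
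$$
\langle\nabla g_i(v),y-w\rangle\ge g_i(y)-g_i(w)-\tfrac\ell2\|v-y\|^2\quad\text{for all }v.
$$
In an inner round with local iterates $y_{i,\nu}$, we have $\mathbb Ey^+-y=-\frac\beta m\sum_i\frac1{\tau_i}\sum_{\nu<\tau_i}\mathbb E\nabla g_i(y_{i,\nu})$. With $r$ as in Section A.3, it follows that
$$
\begin{aligned}
\mathbb E\|y^+-w\|^2
&\le\|y-w\|^2-2\beta\big(g(y)-g(w)\big)+(1+\beta\ell)r^2\\
&\le(1-\beta\mu)\|y-w\|^2-2\beta\delta+\tfrac{10}9\beta^2\big(16\ell\delta+18\sigma_{g,1}^2\big)\\
&\le(1-\beta\mu)\|y-w\|^2+20\beta^2\sigma_{g,1}^2,
\end{aligned}
$$
by (5) and $\beta\ell\le\frac19$. Testing the minimum that defines $\widetilde G(y^+)$ at $v=w$ gives
$$
\mathbb E\widetilde G(y^+)\le\widetilde G(y)-c\mu\|y-w\|^2+10\mu\beta^2\sigma_{g,1}^2.
$$
Since $\nabla g(w)=\mu(y-w)$, inequality (4) yields $\widetilde G(y)\le\mu\|y-w\|^2$. This proves (6) with the new $s$.

The new $s$ turns $\Gamma$ into $\Gamma'$, and (10) bounds the initial gap by $\Delta'$. ∎

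### B.2 Proof of Corollary 3.1

Here $M=\mathcal O(\kappa^2)$ and $\bar\beta=\mathcal O(\kappa^4)$, so $1/\min_j\bar\alpha_j=\mathcal O(\kappa^3)$. With $\theta=(1-1/\kappa)^2$ we have $\sum_n\theta^n\le\kappa$. Thus $\sigma_h^2=\mathcal O(\kappa^2\log K)$ and $\Gamma'=\mathcal O(\kappa^5\log K)$. Also $b\le\kappa\ell_{f,0}/K$. Substitute these bounds in Proposition 3.1. ∎

### B.3 Proof of Corollary 3.2

As in Section A.1, $y^*$ is $C^1$ and $\kappa$-Lipschitz. Since $\nabla_yf(x,y^*(x))=0$, the conclusions of Lemmas 2.1 and 2.2 hold with $\nabla_xf$ in place of $\bar\nabla f$, and with $M=\ell$, $b=0$ and $\sigma_h=\sigma_f$. Sections A.4 and B.1 then apply with $\ell_{f,1}=\ell$ and $\sigma_{g,1}=\sigma_f$. We get $\bar\beta=34\kappa^2$, $1/\min_j\bar\alpha_j=\mathcal O(\kappa)$ and $\Gamma'=\mathcal O(\kappa^2)$, which gives the claim. ∎

## C The Constants Must Depend on $N$

Take one client, one local step, exact derivatives, and scalar variables with
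$$
f(x,y)=\sqrt{1+x^2}+y-x,\qquad g(x,y)=\tfrac12(y-x)^2.
$$
Assumptions 1 and 2 hold with $\mu=1$ and $\ell=2$, and $F(x)=\sqrt{1+x^2}$. The direction (2) is
$$
h=F'(x)-1+N2^{-N'-1}\le N2^{-N'-1}.
$$
Its variance is asymptotic to $N/3$ as $N\to\infty$, while $N2^{-N'-1}\to0$ in probability.

Fix $K$ and the stepsizes, and start at $x^0=2$. With probability tending to one as $N\to\infty$, all of $x^1,\dots,x^K$ are at least $1$, and then $F'(x^k)^2\ge\frac12$ for each $k$. So the left side of (3) has lower limit at least $\frac12$, while $b\to0$. Since $K$ is arbitrary, no bound $C(K^{-1/2}+b^2)$ can hold with $C$ and the stepsizes independent of $N$.
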